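\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\df}{\operatorname{df}}

\title{Context tree selection and an elementary consistency proof\\
for the smallest maximizer criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{How much probability theory is needed to show that the smallest
maximizer criterion finds the right context tree?} Galves, Galves,
Garc\'{\i}a, Garcia and Leonardi, who introduced the criterion, deduced its
consistency from the strong consistency of the BIC estimator, from
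typicality estimates for Markov sample paths and from the correctness of a
recursive maximization algorithm. We give a proof that uses none of these
results. The generating tree has to maximize the penalized likelihood for
only one value of the penalty, and this value can be taken proportional to
the sample size. With a fixed bound on the depth, consistency then follows
from the ergodic theorem and an exchange of branches between two trees. One
application of Markov's inequality adds the logarithmic bound on the gain in
likelihood beyond the generating tree. It also allows the depth to grow
linearly with the sample size.
\end{abstract}

\section{Introduction}

This article makes two contributions. The main one is a short,
self-contained proof of the consistency of the \textit{smallest maximizer
criterion} (SMC) of \citet{G12}, together with the two theorems on which that
result rests. The second is a by-product: the three theorems remain true when
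the candidate trees may be as deep as a fixed fraction of the sample.

In a \textit{variable length Markov chain} (VLMC), the law of the next symbol
is determined by a suffix of the past, called a context, and the contexts
form a tree. These models go back to \citet{R83} and owe their name to
\citet{BW99}. One way to estimate the tree is to maximize the log-likelihood
minus a penalty of $c\log n$ per degree of freedom. \citet{CT06} proved that
this BIC estimator is strongly consistent when the depth of the candidates is
$o(\log n)$, and \citet{Gar06} removed the restriction on the depth for
sources with a finite tree.

The SMC avoids the choice of $c$. It collects the maximizers for all values
of $c$, the \textit{champion trees}, and selects the smallest one that cannot
be enlarged with a gain in log-likelihood of order $n$. \citet{G12} showed
that the champions are nested, that they eventually include the generating
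tree, and that at this tree the gain drops from order $n$ to at most order
$\log n$. Their proof imports three results from \citet{CT06}: the
consistency of the BIC estimator, its description by a recursive algorithm,
and bounds on the fluctuations of empirical transition probabilities, which
come from the typicality theory of \citet{C02}.

The consistency of the BIC estimator is much more than the SMC needs. To be a
champion, the generating tree must win for \textit{some} $c$, and this $c$ may
depend on $n$ and on the unknown law. We take $c\log n=\varepsilon n$ with a
small $\varepsilon>0$. A branching that belongs to the generating tree gains
a fixed multiple of $n$ and therefore pays for itself. A superfluous
branching gains $o(n)$ and does not. For a fixed depth, both facts are
consequences of the ergodic theorem, and no rate of convergence is involved.

Section~\ref{secsmc} contains the definitions and the three theorems.
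Section~\ref{secfinal} compares the argument with earlier work. The complete
proofs are in Appendix~\ref{app1}. Appendix~\ref{app2}, which the proofs do
not use, checks that our conventions lose nothing with respect to the
original statements.

\section{VLMC selection and the smallest maximizer criterion}\label{secsmc}

Fix a finite alphabet $A$ with $|A|\ge2$. Strings over $A$ are finite and may
be empty, and $\ell(w)$ is the length of $w$. We write $s\preceq w$ if $s$ is
a suffix of $w$, and $s\prec w$ if in addition $s\ne w$. Any two suffixes of
the same string are comparable.

\begin{defin}
A \textit{tree} is a finite nonempty set $\tau$ of strings, none of which is
a proper suffix of another. It is \textit{irreducible} if this property is
lost whenever one of its strings is replaced by a proper suffix. Its height
$\ell(\tau)$ is the length of its longest string.
\end{defin}

\begin{defin}\label{deforder}
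Trees are partially ordered by setting $\tau\preceq\sigma$ when every string
of $\sigma$ has a suffix in $\tau$. The corresponding strict order is written
$\prec$.
\end{defin}

Let $(X_t)$ be a stationary ergodic process on $A$. Denote by $\mu(w)$ the
probability of the string $w$, and put $\mu(a|w)=\mu(wa)/\mu(w)$ when
$\mu(w)>0$.

\begin{defin}\label{defvlmc}
Let $\tau^*$ be an irreducible tree of strings of positive probability, the
\textit{contexts}, and let $p^*(\cdot|w)$, $w\in\tau^*$, be laws on $A$. The
process is a \textit{VLMC compatible with} $(\tau^*,p^*)$ if the following
hold.
\begin{enumerate}
\item[(1)] Every string $x$ with $\ell(x)\ge\ell(\tau^*)$ and $\mu(x)>0$ has
a suffix $w\in\tau^*$, and $\mu(\cdot|x)=p^*(\cdot|w)$.
\item[(2)] No context can be shortened: if $s$ is a proper suffix of a
context, the laws $p^*(\cdot|u)$ with $s\prec u\in\tau^*$ are not all equal.
\end{enumerate}
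\end{defin}

Averaging in (1) gives $\mu(\cdot|u)=p^*(\cdot|w)$ whenever $w\in\tau^*$,
$w\preceq u$ and $\mu(u)>0$.

From now on $X_1^n=(X_1,\ldots,X_n)$ is a sample of such a chain. The depth
of the candidate trees is bounded by a nonrandom integer $d=d(n)<n$. We
assume that, for some $\theta<1$,
\[
\ell(\tau^*)\le d\le\theta n\qquad\text{for all large }n.
\]
This includes every constant $d\ge\ell(\tau^*)$, as well as the depths of
order $o(\log n)$ covered by \citet{CT06}. For $\ell(w)\le d$ put
\[
I(w)=\{t: d<t\le n,\ w\preceq X_1^{t-1}\},\quad N(w)=|I(w)|,\quad
N(w,a)=|\{t\in I(w):X_t=a\}|.
\]
We call $w$ \textit{observed} if $\ell(w)\le d$ and $N(w)>0$. In that case
$\hat p(a|w)=N(w,a)/N(w)$ is the maximum likelihood estimator, and
\begin{equation}\label{eqML}
L_w=\prod_{t\in I(w)}\hat p(X_t|w)=\max_q\prod_{t\in I(w)}q(X_t),
\end{equation}
where $q$ runs over the laws on $A$. For a set $S$ of observed strings, put
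$L_S=\prod_{w\in S}L_w$. The dependence of these quantities on $n$ is left
implicit.

\begin{defin}
An irreducible tree $\tau$ is \textit{admissible} if its strings are observed
and the sets $I(w)$, $w\in\tau$, partition $\{d+1,\ldots,n\}$. The set of
admissible trees is denoted by $\T_n$.
\end{defin}

The number of degrees of freedom of $S$ is $\df(S)=\sum_{w\in S}\df(w)$. In
the unrestricted model $\df(w)=|A|-1$. When some transitions are known to be
impossible, $\df(w)$ is the number of symbols allowed after $w$. We use only
that $\df(w)$ is an integer between $1$ and $|A|$ when $\mu(w)>0$, and that
subdividing a context adds degrees of freedom:
\begin{equation}\label{eqdf}
\df(S)>\df(w)\qquad\text{if } w\in\tau^*,\ \sigma\in\T_n\text{ and }
S=\{u\in\sigma:w\prec u\}\ne\varnothing .
\end{equation}
\citet{G12} use the same inequality, for arbitrary $w$, in the proof of their
Lemma~10. It is automatic in the unrestricted model, and also when the
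allowed transitions are exactly the possible ones (Appendix~\ref{app2}).

\begin{defin}
For $c\ge0$, the \textit{BIC estimator} $\hat\tau_n(c)$ is the tree
$\tau\in\T_n$ that maximizes the score
\[
\log L_\tau-c\,\df(\tau)\log n .
\]
Ties are resolved in favor of smaller $\df(\tau)$, and then of smaller
$|\tau|$. The \textit{champion trees} are the elements of
$\C_n=\{\hat\tau_n(c):c\ge0\}$, and $\C=\bigcup_n\C_n$.
\end{defin}

We shall see that this rule leaves a single tree. The theorems below carry
the same numbers as their counterparts in \citet{G12}. The first one locates
the generating tree among the champions.

\begin{theorem}\label{champ}
The set $\C_n$ is totally ordered, and eventually almost surely
$\tau^*\in\C_n$.
\end{theorem}

The second one describes the change of regime at $\tau^*$.

\begin{theorem}\label{regime}
There is a constant $\gamma>0$ such that, eventually almost surely, the
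following hold for all admissible trees $\tau,\tau'$, and in particular for
all champions.
\begin{enumerate}
\item[(1)] If $\tau\prec\tau^*$, then $\log L_{\tau^*}-\log L_\tau\ge\gamma n$.
\item[(2)] If $\tau^*\preceq\tau\prec\tau'$, then
$0\le\log L_{\tau'}-\log L_\tau\le(|A|+4)\,|\tau'|\log n$.
\end{enumerate}
\end{theorem}

The criterion involves a limit of likelihoods. Only admissible trees assign a
likelihood to the sample, so it concerns the trees that are admissible for
all large $n$. We call them \textit{persistent}.

\medskip
\noindent\textit{Smallest maximizer criterion.} Say that a persistent tree
$\rho$ \textit{passes} if
\[
\lim_{n\to\infty}\frac{\log L_\tau-\log L_\rho}{n}=0
\qquad\text{for every persistent }\tau\succeq\rho .
\]
The selected tree $\hat\tau$ is the smallest tree of $\C$ that passes.
\medskip

The main result is the consistency of this choice.

\begin{theorem}\label{main}
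With probability one, $\hat\tau$ exists and equals $\tau^*$.
\end{theorem}

\section{Final discussion}\label{secfinal}

The proof has three ingredients: an exchange of branches
(Lemma~\ref{lemsplit}), the ergodic theorem (Lemma~\ref{lemerg}) and a first
moment bound (Lemma~\ref{lemlog}). For constant $d$, the third is needed only
for part (2) of Theorem~\ref{regime}, so the consistency of the SMC rests on
the first two alone. We do not reprove the consistency of $\hat\tau_n(c)$ for
each fixed $c>0$, since the criterion does not depend on it.

Several steps have clear antecedents. The nesting of penalized maximizers is
familiar from the cost-complexity pruning of \citet{BFOS84}. Our proof of it
is the comparison made in Lemma~10 of \citet{G12}, with a direct exchange in
place of the recursive algorithm. The linear gain below $\tau^*$ is a standard
computation, which also appears in their proof of Theorem~7. A small
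threshold that depends on the unknown law was used by \citet{GL08} for a
version of the algorithm Context. There the dependence is a drawback, because
the statistician has to supply the threshold. For the SMC it costs nothing,
because all penalties are tried. The later extension of the SMC by
\citet{HD21} builds on the original theorems and their proofs.

Controlling overestimation by a change of measure, at the price of a generous
constant in front of $\log n$, is a classical device of information theory.
We refer to \citet{K93} for order estimation, to \citet{WRF95} for tree
sources and to \citet{D11} for hidden chains. Lemma~\ref{lemlog} belongs to
this tradition.

The closest alternative to the original proof would go through
\citet{GL11}. They bound the probability of overestimation at any depth, and
we borrow their observation that a union bound need only pay for the at most
$n^2$ strings seen in the sample. Their bound for a single string comes from
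exponential martingales, a peeling argument and a reduction to Bernoulli
divergences. Their treatment of underestimation uses concentration
inequalities under a non-nullness assumption. These tools give finite sample
information that we do not seek. Here a single likelihood ratio replaces the
first group of tools, and the ergodic theorem replaces the second.

\appendix
\section{Mathematical proofs}\label{app1}

All comparisons between trees will be made one branch at a time. Let
$\tau,\sigma\in\T_n$, let $w\in\tau$ have no suffix in $\sigma$, and put
$S=\{u\in\sigma:w\prec u\}$. We call $(w,S)$ a \textit{split from $\tau$ to
$\sigma$}. Its \textit{gain} and its \textit{cost} are
\[
G=\log L_S-\log L_w,\qquad \Delta=\df(S)-\df(w).
\]
By Definition~\ref{deforder}, $\sigma\preceq\tau$ if and only if there is no
split from $\tau$ to $\sigma$.

\begin{lemma}\label{lemsplit}
Let $\tau,\sigma\in\T_n$.
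\begin{enumerate}
\item[(a)] For a split $(w,S)$ from $\tau$ to $\sigma$, the sets $I(u)$,
$u\in S$, partition $I(w)$. Moreover, $|S|\ge2$ and $G\ge0$.
\item[(b)] For such a split, $(\tau\setminus\{w\})\cup S$ and
$(\sigma\setminus S)\cup\{w\}$ are admissible.
\item[(c)] If $\tau\preceq\sigma$, then $\log L_\sigma-\log L_\tau$ is the
sum of the gains of all splits from $\tau$ to $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be a set of observed strings whose sets $I(u)$ partition
$\{d+1,\ldots,n\}$. It is a tree, because $u\prec v$ implies
$I(v)\subseteq I(u)$. It is irreducible if and only if
\begin{equation}\label{eqirr}
N(s)>N(u)\qquad\text{whenever } s\prec u\in\rho .
\end{equation}
Indeed, $u$ cannot be replaced by $s$ exactly when $s$ is a suffix of another
$v\in\rho$, and then $I(s)\supseteq I(u)\cup I(v)$. Conversely, any
$t\in I(s)\setminus I(u)$ lies in $I(v)$ for another $v\in\rho$. This $v$ is
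comparable with $s$, and $v\preceq s$ would give $v\prec u$, so $s\prec v$.

(a) If $t\in I(w)$, the string $u\in\sigma$ with $t\in I(u)$ is comparable
with $w$ and is not a suffix of $w$. Hence $u\in S$, which proves the
partition property. Then $|S|\ge2$ by (\ref{eqirr}) for $\sigma$. Taking
$q=\hat p(\cdot|w)$ in (\ref{eqML}) for each $u\in S$ gives $G\ge0$.

(b) By (a), exchanging $\{w\}$ and $S$ preserves the partition property. It
also preserves (\ref{eqirr}), which is a condition on each string $u$
separately.

(c) Group the strings of $\sigma$ according to their unique suffix
$w\in\tau$. If $w\in\sigma$, the group is $\{w\}$. Otherwise $w$ has no
suffix in $\sigma$, since such a suffix would be proper and would itself have
a suffix in $\tau$. The group is then the set $S$ of a split.
\end{proof}

Let $r_n$ be the largest value of $G/|S|$ over all splits from $\tau^*$ to
admissible trees, with $r_n=0$ if there is none. We discard once and for all
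the null event that some string of probability zero occurs.

\begin{lemma}\label{lemerg}
There is a constant $\gamma>0$ such that, eventually almost surely, $\tau^*$
is admissible and every split to $\tau^*$ has $G\ge\gamma n$. If $d$ is
constant, then $r_n=o(n)$ almost surely.
\end{lemma}

\begin{proof}
The count $N(u,a)$ is the difference of two ergodic sums, of lengths at most
$n$. Hence $N(u,a)=(n-d)\mu(ua)+o(n)$ almost surely, where
$n-d\ge(1-\theta)n$. All contexts are therefore eventually observed, and then
$\tau^*$ is admissible by Definition~\ref{defvlmc}(1). The gain of a split is
\[
G=\sum_{u\in S}\ \sum_{a:\,N(u,a)>0}N(u,a)\log\frac{\hat p(a|u)}{\hat p(a|w)} .
\]
For fixed $(w,S)$, this sum divided by $n-d$ converges almost surely to
\begin{equation}\label{eqlim}
\sum_{u\in S}\mu(u)\,D\bigl(\mu(\cdot|u)\,\|\,\mu(\cdot|w)\bigr),
\end{equation}
where $D$ is the Kullback--Leibler divergence.

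In a split to $\tau^*$, the string $w$ is a proper suffix of a context and
$S=\{u\in\tau^*:w\prec u\}$. There are finitely many such pairs, and
(\ref{eqlim}) is positive for each of them by Definition~\ref{defvlmc}(2).
This gives $\gamma$. In a split from $\tau^*$, the string $w$ is a context, so
(\ref{eqlim}) is zero. If $d$ is constant there are again finitely many
pairs, whence $r_n=o(n)$.
\end{proof}

\begin{lemma}\label{lemlog}
Whether or not $d$ is constant, $r_n\le(|A|+4)\log n$ eventually almost
surely.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the conditional law of $X_t$ given $X_1^{t-1}$. For a fixed
string $u$ with $\ell(u)\le d$ and a fixed law $q$ on $A$, put
\[
R(u,q)=\prod_{t\in I(u)}\frac{q(X_t)}{\pi_t(X_t)} .
\]
The event $\{t\in I(u)\}$ is determined by $X_1^{t-1}$. Given $X_1^{t-1}$,
the ratio $q(X_t)/\pi_t(X_t)$ has mean $\sum_{a:\pi_t(a)>0}q(a)\le1$.
Successive conditioning gives $\E R(u,q)\le1$. When $u$ is not observed the
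product is empty and $R(u,q)=1$. Subtracting the contribution of this event,
we get
\[
\E\bigl[R(u,q)\one\{u\text{ observed}\}\bigr]\le\PP(u\text{ observed}).
\]
Let $Q$ be the set of laws obtained by normalizing a nonzero vector of
$\{0,\ldots,n\}^A$, and let
\[
Z_n=\sum_{u\text{ observed}}\ \sum_{q\in Q}R(u,q).
\]
At most $(n-d)(d+1)\le n^2$ strings are observed, so
$\E Z_n\le n^2(n+1)^{|A|}$. By Markov's inequality and the Borel--Cantelli
lemma, $Z_n\le n^{|A|+4}$ eventually almost surely.

Now let $(w,S)$ be a split from $\tau^*$. For $t\in I(w)$ we have
$\pi_t=p^*(\cdot|w)$, so (\ref{eqML}) gives
$L_w\ge\prod_{t\in I(w)}\pi_t(X_t)$. Since each $\hat p(\cdot|u)$ belongs to
$Q$, Lemma~\ref{lemsplit}(a) yields
\[
e^G=\frac{L_S}{L_w}\le\prod_{u\in S}R\bigl(u,\hat p(\cdot|u)\bigr)
\le Z_n^{|S|}. \qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{champ}}

Call a split \textit{unprofitable at $c$} if $\Delta\ge0$ and
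$G\le c\,\Delta\log n$. Parts (a) and (b) of Lemma~\ref{lemsplit} have two
consequences.
\begin{enumerate}
\item[(i)] \textit{Every split from $\hat\tau_n(c)$ is unprofitable at $c$.}
Otherwise, replacing $w$ by $S$ would raise the score or, if $\Delta<0$,
would lower $\df$ without lowering the score.
\item[(ii)] \textit{No split to $\hat\tau_n(c)$ is unprofitable at $c$.}
Otherwise, replacing $S$ by $w$ would reduce the number of strings without
lowering the score or raising $\df$.
\end{enumerate}

Let $c\le c'$. A split from $\hat\tau_n(c)$ to $\hat\tau_n(c')$ would be
unprofitable at $c$ by (i), hence also at $c'$, contradicting (ii). Thus
$\hat\tau_n(c')\preceq\hat\tau_n(c)$, and $\C_n$ is totally ordered. With
$c=c'$, the same argument shows that the rule for ties leaves a single tree.

Now choose $c$ so that
\[
c\log n=\varepsilon n,\qquad\text{where }\varepsilon=\frac{\gamma}{2\df(\tau^*)},
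\]
and let $n$ be large. By Lemma~\ref{lemerg}, a split from $\hat\tau_n(c)$ to
$\tau^*$ would satisfy
\[
G\ge\gamma n>\varepsilon n\df(\tau^*)\ge\varepsilon n\Delta,
\]
contradicting (i). A split from $\tau^*$ to $\hat\tau_n(c)$ would have
$\Delta\ge1$ by (\ref{eqdf}), and therefore
$|S|\le\df(S)\le\Delta+|A|\le(|A|+1)\Delta$. We know that $r_n=o(n)$, from
Lemma~\ref{lemerg} if $d$ is constant and from Lemma~\ref{lemlog} in general.
Hence
\[
G\le|S|\,r_n\le(|A|+1)\,r_n\Delta<\varepsilon n\Delta,
\]
contradicting (ii). There is no split in either direction, so
$\hat\tau_n(c)=\tau^*$. \qed

\subsection*{Proof of Theorem \ref{regime}}

If $\tau\prec\tau^*$, there is at least one split from $\tau$ to $\tau^*$, so
(1) follows from Lemmas~\ref{lemsplit}(c) and~\ref{lemerg}. If
$\tau^*\preceq\tau\prec\tau'$, then $L_{\tau^*}\le L_\tau\le L_{\tau'}$ by
Lemma~\ref{lemsplit}. The sets $S$ of the splits from $\tau^*$ to $\tau'$ are
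disjoint subsets of $\tau'$, so
\begin{equation}\label{equp}
0\le\log L_{\tau'}-\log L_{\tau^*}\le|\tau'|\,r_n .
\end{equation}
Lemma~\ref{lemlog} now gives (2). \qed

\subsection*{Proof of Theorem \ref{main}}

Almost surely, $\tau^*$ is persistent and belongs to $\C$, by
Theorem~\ref{champ}. It passes because of (\ref{equp}) and $r_n=o(n)$.

Let $\rho$ be a persistent tree with $\tau^*\not\preceq\rho$. Choose
$w\in\rho$ with no suffix in $\tau^*$, and put
\begin{equation}\label{eqrho}
\rho'=(\rho\setminus\{w\})\cup\{u\in\tau^*:w\prec u\}.
\end{equation}
This tree does not depend on $n$, satisfies $\rho'\succeq\rho$, and is
persistent by Lemma~\ref{lemsplit}(b). By Lemma~\ref{lemerg},
$\log L_{\rho'}-\log L_\rho\ge\gamma n$ for all large $n$, so $\rho$ does not
pass. Every tree that passes is therefore $\succeq\tau^*$, and
$\hat\tau=\tau^*$. \qed

\section{Degrees of freedom and other conventions}\label{app2}

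\paragraph{Degrees of freedom.}
In the unrestricted model, or when the allowed transitions are exactly those
of positive probability, $\df(u)=\df(w)$ for every observed extension $u$ of
a context $w$. Irreducibility gives $|S|\ge2$ in (\ref{eqdf}), so that
inequality holds. It can fail if some impossible transitions are allowed and
others are not. But if a split from $\tau^*$ has $\Delta<0$, or has
$\Delta=0<G$, then (i) shows that $\tau^*\notin\C_n$. In the only remaining
case, $\Delta=G=0$, the split is unprofitable at every $c$ and our proof
applies unchanged. The argument thus covers every case in which the
conclusion of Theorem~\ref{champ} is true.

\paragraph{Ties.}
If all splits have positive cost, as is taken for granted in \citet{G12}, the
three theorems hold under any rule for ties. For $c<c'$, a split from a
maximizer at $c$ to a maximizer at $c'$ would give
$c'\Delta\log n\le G\le c\,\Delta\log n$, which is impossible. For
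$c\log n=\varepsilon n$, both comparisons of $G$ with $\varepsilon n\Delta$
above are strict, so $\tau^*$ is the only maximizer.

\paragraph{A variant of the criterion.}
Like the original statement, ours does not require the larger tree $\tau$ to
be a champion. If one adds the requirement $\tau\in\C$, then $\tau^*$ still
passes, and every $\rho\prec\tau^*$ still fails because $\tau^*\in\C$. This
is as much as follows directly from Theorems~\ref{champ} and~\ref{regime}.
For constant $d$, one can also exclude champions of small samples that are
not comparable with $\tau^*$, as follows.

Let $u,v$ be incomparable extensions of a context $w$, of positive
probability and of length at most $d$, and suppose that
$p=p^*(a|w)\in(0,1)$. The variables
\[
\xi_t=\Bigl(\frac{\one\{u\preceq X_1^{t-1}\}}{\mu(u)}
-\frac{\one\{v\preceq X_1^{t-1}\}}{\mu(v)}\Bigr)\bigl(\one\{X_t=a\}-p\bigr),
\qquad t>d,
\]
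are bounded, stationary, ergodic martingale differences. For such a sequence,
$n^{-1/2}\sum_{d<t\le n}\xi_t$ converges in law to a centered normal variable
with variance $\E\xi_t^2$ \citep{B61}, which is positive here. By the ergodic
theorem and Slutsky's lemma, $\sqrt n\,(\hat p(a|u)-\hat p(a|v))$ has the
same limit. Hence $\PP(\hat p(a|u)=\hat p(a|v))\to0$. There are finitely many
triples $(u,v,a)$, so almost surely there are arbitrarily large $n$ at which
none of these equalities holds.

Let $\rho\in\C_m$ be persistent. Take such an $n\ge m$, large enough that
$\T_n$ no longer changes and $\tau^*\in\C_n$. Then $\sigma=\hat\tau_n(0)$ is
a persistent champion with $\sigma\succeq\tau^*$. Suppose that $(s,S)$ is a
split from $\sigma$ to $\rho$. By (i) it has $\Delta\ge0$ and $G=0$, so the
laws $\hat p(\cdot|u)$, $u\in S$, coincide. Since $s$ extends a context $w$,
the choice of $n$ forces $p^*(\cdot|w)$ to be a point mass. At sample size
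$m$ the sets $I(u)$, $u\in S$, still partition $I(s)$, so the irreducible
tree $(\rho\setminus S)\cup\{s\}$ is admissible there too. At that size
$(s,S)$ is a split to $\rho$ with $G=0$ and $\Delta\ge0$, contradicting (ii).
Thus $\rho\preceq\sigma$. If $\tau^*\not\preceq\rho$, the tree $\rho'$ of
(\ref{eqrho}) also satisfies $\rho'\preceq\sigma$. The champion $\sigma$ then
gains linearly over $\rho$, and $\rho$ fails the variant as well.

\end{document}
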